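# The Worst-Case Price of Not Knowing the Degree of Misspecification in Categorical Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust estimators for categorical data need no knowledge of the fraction $\varepsilon$ of contaminated observations, yet they can match maximum likelihood to first order on clean data. I show that this ignorance has a price in the tails of the sampling distribution, and I determine the price in the worst case over models. Say that an estimator has tail efficiency $\kappa$ if, on $N$ clean observations and at all confidence levels, it obeys the Hellinger error bound of maximum likelihood with of order $\kappa N$ observations. For every $\kappa$, there is a smooth three-cell model in which every such estimator has worst-case total variation error at least of order $\varepsilon+\sqrt{\kappa\varepsilon}$, once $\kappa\varepsilon N$ is large. In every closed model on $m$ cells, the clipped disparity estimator of Ruckstuhl & Welsh (2001) and Welz (2024) with tuning constant $c\in(1,2]$ has tail efficiency of order $c-1$. It attains the error bound for all $\varepsilon$ at once, up to a sampling error of order $\sqrt{m/N}$. The leading constants agree as $c\downarrow1$ if the term $\sqrt{\kappa\varepsilon}$ dominates. When guarantees are required at all confidence levels and $\varepsilon$ may be inflated by a constant factor, $N\ge m$ observations with unknown $\varepsilon$ are in the worst case worth of order $m^{1/3}N^{2/3}$ observations with known $\varepsilon$. The estimator attains this rate precisely when $c-1$ is of order $(m/N)^{1/3}$. For large tables, a modified estimator satisfies corresponding upper bounds with $m$ replaced by the model's metric entropy.

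KEYWORDS: Model misspecification, minimum disparity estimation, large deviations, adaptation, categorical variables

JEL CODES: C13, C14, C18, C83.

## 1 Introduction

A researcher who fits a model to questionnaire responses rarely knows how many participants answered carelessly. An estimator that does not ask for this number is therefore attractive. Welz (2024) develops one for general categorical models, using a loss function that Ruckstuhl & Welsh (2001) proposed for the binomial model. It treats a cell as maximum likelihood would until the cell's observed frequency exceeds $c$ times its fitted probability, and it limits the cell's influence from there on. For every $c>1$, it is first-order efficient in regular, correctly specified models.

First-order theory thus gives no reason to prefer one value of $c>1$ to another. Welz (2024) recommends $c=1.6$ on the basis of simulations. He leaves open how $c$ trades efficiency against robustness and how it is best chosen. Behind these questions lies a larger one. Huber (1964) derived his loss function by solving an optimality problem, whereas the categorical loss function rests on an analogy with his. What can *any* estimator achieve when the degree of misspecification $\varepsilon$ is unknown, and does this one achieve it?

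I answer these questions in the worst case over models, which is a natural standard for a method meant to be applied to any model. I measure efficiency by how fast error probabilities decay on clean data. There are four results.

1. An estimator with tail efficiency $\kappa$ can be forced to have total variation error $\sqrt{\kappa\varepsilon/2}$, up to sampling error. The clipped disparity estimator attains this bound with $c-1$ of order $\kappa$, up to sampling error and an unavoidable term of order $\varepsilon$. As $c\downarrow1$, it also attains the constant (Theorems 1 and 2).
2. Relative to an oracle that knows $\varepsilon$ but faces a constant multiple of it, the best efficiency that can be guaranteed in all models on $m$ cells is of order $(m/N)^{1/3}$. Among $c\in(1,2]$, it is attained precisely when $c-1$ has this order (Theorem 3).
3. In each individual closed model on a finite table, the estimator is minimax for a weighted error probability, up to a factor two in the error and a factor polynomial in $N$ in the probability (Theorem 4).
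4. For tables with more cells than observations, a modified estimator satisfies corresponding upper bounds with $m$ replaced by a metric entropy (Theorem 5).

The lower bounds apply to all estimators that take values in the model. They use models in which a rare response is highly informative, and a particular model may be more forgiving. They also concern tail probabilities, so they do not contradict first-order efficiency.

In robust statistics, the classical tradeoff sets asymptotic variance against the influence function (Hampel et al., 1986). Minimum disparity estimators appear to escape it (Beran, 1977; Lindsay, 1994). Donoho & Liu (1988) and He & Simpson (1993) study the contamination bias of minimum distance estimators and lower bounds on such bias. Rieder et al. (2008) compute the cost of an unknown contamination radius for asymptotically linear estimators in fixed models. Closest to this paper, Welz (2026) derives maximum-bias envelopes and a global robustness bound for the clipped loss. To my knowledge, no earlier result shows that this loss is optimal among all estimators.

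The paper also relates to the theory of universal estimation. For a model of complexity $d$, $\rho$-estimators have squared Hellinger error of order $\varepsilon+(d+t)/N$ with probability $1-e^{-t}$ (Baraud & Birgé, 2018). Estimators built on total variation have total variation error of order $\varepsilon+\sqrt{(d+t)/N}$ (Yatracos, 1985; Chen et al., 2016; Baraud, 2021). Theorem 2 implies that no estimator with values in the model has both guarantees with universal constants, and Theorem 5 interpolates between them. At a fixed confidence level, adapting to $\varepsilon$ is cheap (Jain et al., 2022). The importance of asking for many levels at once was recognized in mean estimation by Devroye et al. (2016). Vallinayagam et al. (2026) show that a robust test calibrated to an overestimate of $\varepsilon$ can be very wasteful. The lower bounds below cover every procedure, however it is calibrated.

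Section 2 sets up the framework, Section 3 presents the results, and Section 4 concludes. Proofs are in Appendix A.

For probability mass functions $p$ and $q$, henceforth densities, I write

$$\mathrm{TV}(p,q)=\tfrac12\sum_z|p_z-q_z|,\qquad H^2(p,q)=\sum_z(\sqrt{p_z}-\sqrt{q_z})^2,\qquad \mathrm{KL}(p\|q)=\sum_zp_z\log\frac{p_z}{q_z},$$

and $\mathbb E_p\varphi=\sum_zp_z\varphi(z)$. The standard inequalities $H^2\le\mathrm{KL}$, $2\,\mathrm{TV}^2\le\mathrm{KL}$, and $\mathrm{TV}^2\le H^2\le2\,\mathrm{TV}$ are used without comment.

## 2 Setup and modeling framework

### 2.1 Models and misspecification

A model is a family $\{p(\theta):\theta\in\Theta\}$ of densities on a sample space $\mathcal Z$. Except in Section 3.7, $\mathcal Z$ has a finite number $m$ of cells. One observes $N$ independent draws from

$$f_\varepsilon=(1-\varepsilon)p_*+\varepsilon h,\qquad p_*=p(\theta_*),\tag{1}$$

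where $\theta_*\in\Theta$, $\varepsilon\in[0,1]$, and the density $h$ are all unknown. The empirical relative frequencies are denoted by $\widehat f_N$. An estimator is any function of the sample with values in $\Theta$, possibly randomized, and $\widehat p$ denotes its fitted density.

For $\varepsilon\ge0$, let $\mathcal N_\varepsilon(p)$ be the set of densities $q\ge(1-\varepsilon)p$. For $\varepsilon\le1$, these are the mixtures $(1-\varepsilon)p+\varepsilon h$. The *separation* of two densities under misspecification of degree $\varepsilon$ is

$$S_\varepsilon(p,q)=\inf\left\{H^2(p',q'):p'\in\mathcal N_\varepsilon(p),\ q'\in\mathcal N_\varepsilon(q)\right\}.$$

It is nonincreasing in $\varepsilon$, and $S_0=H^2$.

### 2.2 Lead example: A rarely chosen response

Consider an item with three response options. For a known constant $a\ge64$, let

$$p(\theta)=\Big((1-a\theta^2)(\tfrac12+\theta),\ (1-a\theta^2)(\tfrac12-\theta),\ a\theta^2\Big),\qquad 0\le\theta\le a^{-1/2}.\tag{2}$$

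The parameter tilts the balance between two common options and makes a third option appear. When $a$ is large, most of the information about $\theta$ comes from the third option. This is also the option whose frequency a few careless respondents can inflate most easily.

Suppose that $\theta_*=0$ and that a fraction $\varepsilon$ of respondents picks the third option carelessly. The resulting table has a second explanation: nobody was careless, $\theta=\sqrt{\varepsilon/a}$, and the first two options happened to be chosen equally often. An estimator must decide whether to blame carelessness or chance. This decision drives all lower bounds in the paper. Three-cell examples with one rare cell also appear in the robust testing literature (Pensia et al., 2024).

### 2.3 Measures of efficiency and robustness

Throughout, $\kappa\in(0,1]$, $d\ge1$, $A\ge1$, and $\tau\in[1,\infty]$.

**Definition 1.** An estimator has *tail efficiency* $\kappa$ with offset $d$ up to level $\tau$ if, when $\varepsilon=0$,

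$$\mathbb P\left[H^2(\widehat p,p_*)>\frac{d+t}{\kappa N}\right]\le e^{-t}\tag{3}$$

for every $\theta_*$ and every finite $t\in[0,\tau]$. If no level is mentioned, then $\tau=\infty$.

This is a finite-sample form of efficiency in the sense of Bahadur (1960). The product $\kappa N$ acts as an effective sample size, and the offset accounts for the complexity of the problem.

**Definition 2.** The *worst-case error* $B(\varepsilon)$ of an estimator is the supremum of all $b$ such that $\mathbb P[\mathrm{TV}(\widehat p,p_*)\ge b]\ge1/2$ for some $\theta_*$ and $h$.

Thus $B$ is a finite-sample maximum-bias curve. The next definition puts clean and contaminated data on the same footing.

**Definition 3.** An estimator has *oracle efficiency* $\kappa$ with inflation $A$ and offset $d$ if

$$\mathbb P\left[S_{A\varepsilon}(\widehat p,p_*)>\frac{d+t}{\kappa N}\right]\le e^{-t}\tag{4}$$

for every $\theta_*$, $\varepsilon$, $h$, and $t\ge0$.

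To interpret (4), suppose that $S_{A\varepsilon}(p,q)\le x\le1$. By Le Cam's two-point inequality, every test between $\mathcal N_{A\varepsilon}(p)$ and $\mathcal N_{A\varepsilon}(q)$ based on $n$ observations has worst-case error probability at least $e^{-2nx}/4$. So (4) places the estimate among the values that an oracle could not tell apart from the truth with comparable confidence. This oracle has $\kappa N$ observations and faces a known degree of misspecification $A\varepsilon$. The criterion does not depend on a loss function for $\theta$. Asking for a fixed fraction of an oracle's error exponent follows Feder & Merhav (2002).

### 2.4 Why take the worst case over contaminations?

One might hope for an estimator that is at least as accurate as maximum likelihood under *every* contamination, as suggested in Welz (2024, Section 3.3). However, let $f$ be strictly positive and let $\theta_{\mathrm{ML}}$ be its maximum likelihood fit. Then $f\in\mathcal N_\varepsilon(p(\theta_{\mathrm{ML}}))$ for some $\varepsilon<1$. Hence $f$ arises from (1) with $\theta_*=\theta_{\mathrm{ML}}$, in which case maximum likelihood has no asymptotic bias. Any estimator with a different estimand at $f$ does worse there.

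## 3 Methodology

### 3.1 Maximum likelihood estimation

Put $X=\mathrm{KL}(\widehat f_N\|f_\varepsilon)$. By Lemma A.1, $X\le2(m+t)/N$ with probability at least $1-e^{-t}$.

If $\varepsilon=0$, a maximum likelihood fit satisfies $\mathrm{KL}(\widehat f_N\|\widehat p)\le X$, so $H^2(\widehat p,p_*)\le4X$. It therefore has tail efficiency $1/8$ with offset $m$.

If $\varepsilon$ is known, one can maximize the likelihood of (1) over $\theta$ and $h$. The same argument gives $S_\varepsilon(\widehat p,p_*)\le4X$. So (4) holds at that $\varepsilon$ with $A=1$, $\kappa=1/8$, and $d=m$. Any loss beyond constant factors in Definition 3 is thus due to not knowing $\varepsilon$.

### 3.2 The clipped disparity estimator

For a tuning constant $c>1$, define

$$L_c(f,p)=\sum_zp_z\,\rho_c\!\left(\frac{f_z}{p_z}\right),\qquad \rho_c(x)=\begin{cases}x\log x&\text{if }x\le c,\\ x(\log c+1)-c&\text{if }x>c.\end{cases}$$

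A cell with $p_z=0$ contributes its limit $f_z(\log c+1)$. The constant $-c$ makes $\rho_c$ continuous. It is missing from equation (9) of Welz (2024) and is included in Welz et al. (2024). The estimator $\widehat\theta_N$ minimizes $L_c(\widehat f_N,p(\theta))$, with ties broken by a fixed rule. From now on, I write

$$\lambda=c-1.$$

The analysis rests on the fact that $\widehat\theta_N$ is a penalized maximum likelihood estimator in the contamination model (1).

**Proposition 1.** *Put $\pi_c(\varepsilon)=c\varepsilon/(1-\varepsilon)+\log(1-\varepsilon)$. For all densities $f$ and $p$,*

$$L_c(f,p)=\min_{\varepsilon'\in[0,1),\,h'}\Big\{\mathrm{KL}\big(f\,\big\|\,(1-\varepsilon')p+\varepsilon'h'\big)+\pi_c(\varepsilon')\Big\}.\tag{5}$$

Since $\pi_c(\varepsilon)=\lambda\varepsilon+O(\varepsilon^2)$, the tuning constant sets the rate at which the estimator exchanges carelessness for chance. The likelihood in (5) underlies the mixture index of fit of Rudas et al. (1994). An analogous representation of Huber's loss in regression is well known (She & Owen, 2011).

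To show how the range of confidence levels matters, I also consider a capped version $\widehat\theta_N^{\,\tau}$. It minimizes the criterion in (5), with $f=\widehat f_N$ and $p=p(\theta)$, jointly over $(\theta,\varepsilon',h')$. The minimization is subject to the constraint that the Kullback–Leibler term is at most $2(m+\tau)/N$. For $\tau=\infty$, this is $\widehat\theta_N$.

### 3.3 Assumptions

**Assumption Set A.**

- A.1 *The sample space has $m<\infty$ cells.*
- A.2 *The set $\{p(\theta):\theta\in\Theta\}$ is closed.*
- A.3 $1<c\le2$.

Assumption A.2 only ensures that the minimizers exist. Assumption A.3 covers the recommended value $c=1.6$. Smoothness, identification, and positivity of the cell probabilities are not needed.

### 3.4 The tradeoff between efficiency and robustness

**Theorem 1** (Upper bounds)**.** *Grant Assumption Set A.*

*(i) The estimator $\widehat\theta_N^{\,\tau}$ has tail efficiency $\lambda/18$ with offset $m$ up to level $\tau$. For every $\gamma\in(0,1/e]$, the estimator $\widehat\theta_N$ also has tail efficiency $(1-\gamma)\lambda/(1+2\sqrt\lambda)^2$ with offset $m\log(1/\gamma)$.*

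*(ii) For every $\theta_*$, $\varepsilon$, $h$, and finite $t\in[0,\tau]$, the fit of $\widehat\theta_N^{\,\tau}$ satisfies, with probability at least $1-e^{-t}$,*

$$\mathrm{TV}(\widehat p,p_*)\le\min\left\{\sqrt{\frac{\lambda\varepsilon}2},\sqrt{\frac\tau N}\right\}+4\varepsilon+4\sqrt{\frac{m+t}N}.$$

The last two terms are the familiar costs of contamination and sampling. The first term can be much larger than both. The next theorem shows that it cannot be removed by choosing a different estimator.

**Theorem 2** (Lower bounds)**.** *Let $m\ge3$ and fix $\kappa$ and $d$.*

*(i) For every $N$, $\tau$, and $\varepsilon\in(0,1/8]$, there is a model consisting of two strictly positive densities with the following property. If an estimator has tail efficiency $\kappa$ with offset $d$ up to level $\tau$, then for some $\theta_*$ and $h$, with probability greater than $1/2$,*

$$\mathrm{TV}(\widehat p,p_*)\ge\min\left\{\sqrt{\frac{\kappa\varepsilon}2},\sqrt{\frac\tau{2N}}\right\}-3\sqrt{\frac dN}.$$

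*(ii) In model (2) with $a=64/\kappa$, every estimator with tail efficiency $\kappa$ and offset $d$ satisfies*

$$B(\varepsilon)\ge\max\left\{\frac\varepsilon2,\frac{\sqrt{\kappa\varepsilon}}{16}\right\}\qquad\text{whenever}\quad\frac{100d}{\kappa N}\le\varepsilon\le1.$$

The model in part (ii) is smooth and depends on neither $N$ nor $\varepsilon$. Combining the two theorems characterizes the tradeoff.

**Corollary 1** (Optimality)**.** *Grant Assumption Set A and let $m\ge3$.*

*(i) Let $\kappa\le1/18$, $c=1+18\kappa$, and $\varepsilon\ge100m/(\kappa N)$. In every model, $\widehat\theta_N$ has tail efficiency $\kappa$ with offset $m$ and satisfies $B(\varepsilon)\le4(\varepsilon+\sqrt{\kappa\varepsilon})$. In the model of Theorem 2(ii), every estimator with this efficiency and offset satisfies $B(\varepsilon)\ge(\varepsilon+\sqrt{\kappa\varepsilon})/18$.*

*(ii) Let $\lambda\to0$, $\varepsilon/\lambda\to0$, and $m/(N\lambda\varepsilon)\to0$. Then there are $\kappa=(1+o(1))\lambda$ and offsets $d$ such that, in every model, $\widehat\theta_N$ has tail efficiency $\kappa$ with offset $d$ and*

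$$B(\varepsilon)\le(1+o(1))\sqrt{\kappa\varepsilon/2}.$$

*Along some sequence of models, every estimator with this efficiency and offset has $B(\varepsilon)\ge(1-o(1))\sqrt{\kappa\varepsilon/2}$.*

Hence $c-1$ measures the worst-case tail efficiency of the estimator. Given that efficiency, its whole worst-case error curve is optimal above the level of sampling error.

The two theorems also agree up to constants in their dependence on $\tau$. If efficiency is needed only for error probabilities down to $e^{-\tau}$, the extra error stops growing at order $\sqrt{\tau/N}$. This is why the tradeoff is invisible in the rates of an analysis at one fixed confidence level.

### 3.5 The price of not knowing the degree of misspecification

**Theorem 3** (Oracle efficiency)**.** *Let $m\ge3$.*

*(i) Under Assumption Set A, $\widehat\theta_N$ has oracle efficiency $\lambda/54$ with offset $m$ and inflation*

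$$A=8\max\left\{1,\sqrt{\lambda^3N/m}\right\}.$$

*(ii) If $\kappa>18\,(A^2d/N)^{1/3}$, then there is a model consisting of two densities in which no estimator has oracle efficiency $\kappa$ with inflation $A$ and offset $d$.*

*(iii) Fix $A$ and $\beta>0$, and let $c\in(1,2]$. Suppose that $\widehat\theta_N$ has oracle efficiency $\kappa\ge\beta(m/N)^{1/3}$ with inflation $A$ and offset $m$ in every closed model on $m$ cells. If $N/m$ exceeds a constant depending only on $\beta$, then $\lambda/(m/N)^{1/3}$ lies between two positive constants depending only on $A$ and $\beta$.*

For $A\ge8$ and offset $m$, parts (i) and (ii) show that the best oracle efficiency that can be guaranteed in all closed models is, up to absolute constants,

$$\min\left\{1,\ (A^2m/N)^{1/3}\right\}.$$

The choice $\lambda=\min\{1,(A^2m/(64N))^{1/3}\}$ attains it, so varying $c$ traces out the entire frontier. At one end, a fixed $c$ keeps a constant fraction of the sample and pays with an inflation of order $\sqrt{N/m}$. At the other end, a constant inflation leaves an effective sample size of order $m^{1/3}N^{2/3}$.

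### 3.6 Optimality in a given model

The estimator also solves an optimality problem in each model separately. Let $\ell$ be any pseudometric on $\Theta$, such as the absolute difference between two polychoric correlation coefficients. For an estimator $T$ and $r\ge0$, define the weighted error probability

$$R_c(T,r)=\sup_{\theta_*,\ \varepsilon<1,\ h}\ e^{-N\pi_c(\varepsilon)}\,\mathbb P[\ell(T,\theta_*)>r].$$

A small value is a guarantee for all degrees of misspecification at once, in which the error exponent may deteriorate by $\pi_c(\varepsilon)$.

**Theorem 4** (Weighted minimaxity)**.** *Under Assumption Set A, every estimator $T$ satisfies, for all $N$ and $r$,*

$$R_c(\widehat\theta_N,2r)\le2(N+1)^{2m}R_c(T,r).$$

If $\Theta$ is finite, $\ell$ is the zero-one metric, and $r<1/2$, both sides refer to the probability of choosing the wrong parameter. The estimator then has exactly the best weighted error exponent. The proof uses the method of types, as in Hoeffding (1965) and Feder & Merhav (2002).

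### 3.7 Large tables

A long questionnaire has far more response patterns than respondents, and bounds involving $m/N$ are then uninformative. Maximizing cell by cell shows that

$$L_c(f,p)=\max_{0\le\varphi\le c}\{\mathbb E_f\log\varphi-\mathbb E_p\varphi+1\}.$$

This suggests restricting $\varphi$ to a smaller class built from the model.

Let $\mathcal Z$ be finite or countable. Choose $M$ densities such that every $p(\theta)$ lies within total variation distance $1/N$ of one of them. For each ordered pair $(p,q)$ of these densities, put

$$u=\frac{q-p}{q+p},\qquad\psi=\max\{-\lambda,\min\{u,\lambda\}\},\qquad\varphi_{p,q}=1+\frac\psi4,\tag{6}$$

with $0/0=0$. Let $\Phi$ be the set of all $\varphi_{p,q}$, and let $\widetilde\theta_N$ minimize, to within $1/N$,

$$\widetilde L(\theta)=\max_{\varphi\in\Phi}\left\{\mathbb E_{\widehat f_N}\log\varphi-\mathbb E_{p(\theta)}\varphi+1\right\}.$$

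The construction combines the pairwise comparisons of $\rho$-estimation (Baraud & Birgé, 2018) with clipped likelihood ratios (Huber, 1965; Canonne et al., 2019).

**Theorem 5** (Large tables)**.** *Let $\lambda\in(0,1]$ and $d=1+\log M$. Then $\widetilde\theta_N$ has oracle efficiency $\lambda/124$ with offset $d$ and inflation $54\max\{1,\sqrt{\lambda^3N/d}\}$. In particular, it has tail efficiency $\lambda/124$ with offset $d$. If $\lambda\ge\sqrt{d/N}$, then for all $\varepsilon$,*

$$B(\varepsilon)\le\sqrt{6\lambda\varepsilon}+6\varepsilon+51\sqrt{d/N}.$$

Suppose that $\Theta$ is a bounded subset of $\mathbb R^k$ and that $\theta\mapsto p(\theta)$ is Lipschitz in total variation. Then $d$ can be taken of order $k$, up to a factor logarithmic in $N$, the diameter, and the Lipschitz constant. Theorems 2 and 3(ii) hold for every offset, so they apply to this setting as well.

### 3.8 Computational and practical aspects

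Theorem 3 suggests letting $c-1$ shrink like $(m/N)^{1/3}$. This requires no new algorithm, and it preserves first-order efficiency.

**Corollary 2.** *Grant Assumption Set A for a fixed model. Suppose that $\varepsilon=0$, that $p_*$ is strictly positive, and that $\sqrt N(c_N-1)\to\infty$. Then $\widehat\theta_N$ with tuning constant $c_N$ is a maximum likelihood estimator with probability tending to one.*

For the $5\times5$ tables with $N=725$ analyzed by Welz (2024), the rule $c=1+(m/N)^{1/3}$ gives $c\approx1.33$. The theory determines only the order of $c-1$, so this number is merely indicative. I do not claim that the estimator of Section 3.7 can be computed quickly.

## 4 Conclusion

Leaving the degree of misspecification unspecified costs nothing to first order, but it has a cost in tail probabilities. In the worst case over models, tail efficiency $\kappa$ entails an error of order $\varepsilon+\sqrt{\kappa\varepsilon}$ above the level of sampling error. Matching the robustness of an oracle up to a constant factor reduces the effective sample size to order $m^{1/3}N^{2/3}$. No estimator avoids these costs, and the suitably tuned clipped disparity estimator pays no more than them, up to constants.

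The exact constant in the tradeoff remains open when $c$ is bounded away from one. So does the size of the tradeoff in particular models, such as the polychoric model.

## A Proofs

### A.1 Proof of Proposition 1

Put $v=\varepsilon'h'/(1-\varepsilon')$, which ranges over all nonnegative vectors. Then $(1-\varepsilon')p+\varepsilon'h'=(1-\varepsilon')(p+v)$, and the criterion in (5) equals

$$\sum_z\left\{f_z\log\frac{f_z}{p_z+v_z}+cv_z\right\}.$$

Each summand is convex in $v_z$ and is minimized at $v_z=(f_z/c-p_z)_+$. The minimum is $f_z\log(f_z/p_z)$ if $f_z\le cp_z$, and $f_z(\log c+1)-cp_z$ otherwise. These are the summands of $L_c(f,p)$. ■

### A.2 Lemmas

Recall that $X=\mathrm{KL}(\widehat f_N\|f_\varepsilon)$.

**Lemma A.1.** *For $\gamma\in(0,1)$ and $t\ge0$,*

$$\mathbb P\left[X>\frac{m\log(1/\gamma)+t}{(1-\gamma)N}\right]\le e^{-t}.$$

*In particular, $\mathbb P[X>2(m+t)/N]\le e^{-t}$.*

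*Proof.* Agrawal (2020) proves that $\mathbb Ee^{sNX}\le(1-s)^{-(m-1)}$ for every $s\in[0,1)$ and every sampling density on $m$ cells. Apply Markov's inequality with $s=1-\gamma$. For the second claim, take $\gamma=1/2$. ■

**Lemma A.2.** *Let $p,p',q$ be densities and let $\varepsilon\ge0$.*

*(a) If $\mathrm{TV}(p,q)\le\varepsilon$, then $\mathcal N_\varepsilon(p)$ and $\mathcal N_\varepsilon(q)$ intersect, so $S_\varepsilon(p,q)=0$.*

*(b) $\mathrm{TV}(p,q)\le2\varepsilon+\sqrt{S_\varepsilon(p,q)}$.*

*(c) $\sqrt{S_\varepsilon(p',q)}\le\sqrt{S_\varepsilon(p,q)}+\sqrt{2\,\mathrm{TV}(p,p')}$.*

*Proof.* All claims are trivial for $\varepsilon\ge1$, so let $\varepsilon<1$. For (a), the vector $(1-\varepsilon)\max\{p,q\}$ has total mass $(1-\varepsilon)(1+\mathrm{TV}(p,q))\le1$, so some density dominates it. For (b), every member of $\mathcal N_\varepsilon(p)$ is within total variation distance $\varepsilon$ of $p$, the same holds for $q$, and $\mathrm{TV}\le H$. For (c), replacing $p$ by $p'$ moves $(1-\varepsilon)p+\varepsilon h$ by at most $\mathrm{TV}(p,p')$ in total variation, and $H^2\le2\,\mathrm{TV}$. ■

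**Lemma A.3.** *Grant Assumption Set A. Let $\varepsilon\le1/2$ and $X\le2(m+\tau)/N$, and let $\widehat p$ be the fit of $\widehat\theta_N^{\,\tau}$. Then:*

*(a) If $\varepsilon=0$, then $H^2(\widehat p,p_*)\le X(1+2\sqrt\lambda)^2/\lambda$.*

*(b) $\mathrm{TV}(\widehat p,p_*)\le\sqrt{\lambda\varepsilon/2}+4\varepsilon+2\sqrt{2X}$.*

*(c) $\mathrm{TV}(\widehat p,p_*)\le\sqrt{(m+\tau)/N}+2\varepsilon+3\sqrt{X/2}$.*

*(d) $S_\varepsilon(\widehat p,p_*)\le12X/\lambda+3(\lambda\varepsilon+4\varepsilon^2)$.*

*Proof.* The expansion $\pi_c(x)=\sum_{j\ge1}(c-1/j)x^j$ has nonnegative coefficients. Hence $\pi_c$ is superadditive, and

$$\pi_c(x)\ge\max\left\{\frac{\lambda x}{1-x},\frac{x^2}2\right\}\quad\text{for }0\le x<1,\qquad\pi_c(\varepsilon)\le\lambda\varepsilon+4\varepsilon^2.$$

Let $(\widehat\varepsilon,\widehat h)$ be the minimizers that accompany $\widehat p$. Put $\widehat q=(1-\widehat\varepsilon)\widehat p+\widehat\varepsilon\widehat h$ and $Y=\mathrm{KL}(\widehat f_N\|\widehat q)$. The true triple $(\theta_*,\varepsilon,h)$ is feasible, so

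$$Y+\pi_c(\widehat\varepsilon)\le X+\pi_c(\varepsilon).\tag{A.1}$$

If $\widehat\varepsilon>\varepsilon$, superadditivity gives $\pi_c(\widehat\varepsilon-\varepsilon)\le X$. In all cases, therefore,

$$Y\le X+\lambda\varepsilon+4\varepsilon^2,\qquad\widehat\varepsilon-\varepsilon\le\min\{X/\lambda,\sqrt{2X}\}.\tag{A.2}$$

(a) Since $\widehat q\ge(1-\widehat\varepsilon)\widehat p$, inequality (A.1) with $\varepsilon=0$ gives

$$H^2(\widehat p,\widehat q)\le2\left(1-\sqrt{1-\widehat\varepsilon}\right)\le\frac{\widehat\varepsilon}{1-\widehat\varepsilon}\le\frac X\lambda.$$

Thus $H(\widehat p,p_*)\le\sqrt{X/\lambda}+\sqrt Y+\sqrt X\le\sqrt{X/\lambda}+2\sqrt X$.

(b) and (c) Pass from $\widehat p$ to $p_*$ through $\widehat q$, $\widehat f_N$, and $f_\varepsilon$. This yields

$$\mathrm{TV}(\widehat p,p_*)\le\widehat\varepsilon+\sqrt{Y/2}+\sqrt{X/2}+\varepsilon\le2\varepsilon+3\sqrt{X/2}+\sqrt{Y/2}.$$

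By (A.2), $\sqrt{Y/2}\le\sqrt{X/2}+\sqrt{\lambda\varepsilon/2}+\sqrt2\,\varepsilon$, which proves (b). The constraint $Y\le2(m+\tau)/N$ proves (c).

(d) Put $q'=\widehat q$ if $\widehat\varepsilon\le\varepsilon$, and $q'=(1-\varepsilon)\widehat p+\varepsilon\widehat h$ otherwise. Then $q'\in\mathcal N_\varepsilon(\widehat p)$ and $H^2(q',\widehat q)\le2(\widehat\varepsilon-\varepsilon)_+\le2X/\lambda$. Hence

$$S_\varepsilon(\widehat p,p_*)\le H^2(q',f_\varepsilon)\le3(2X/\lambda+Y+X).$$

The claim follows from (A.2) and $\lambda\le1$. ■

The next lemma is a change-of-measure argument in the manner of Bahadur (1960). Here and in Theorem 2, I work with three cells. If $m>3$, spread the first probability evenly over $m-2$ cells. This changes none of the likelihood ratios or distances involved.

**Lemma A.4.** *Let $\varepsilon\in(0,1]$ and $b\in(0,1/4]$. Put*

$$f=\Big(\tfrac{1-\varepsilon}2,\tfrac{1-\varepsilon}2,\varepsilon\Big),\qquad q=\Big((1-\varepsilon)(\tfrac12+b),(1-\varepsilon)(\tfrac12-b),\varepsilon\Big),$$

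*as well as $x=b\sqrt{N/(1-4b^2)}$ and $t=2(x+2)^2$. If an event has probability at most $e^{-t}$ under sampling from $q$, then it has probability less than $1/2$ under sampling from $f$. The event may involve independent randomization.*

*Proof.* Let $\Lambda$ be the log-likelihood ratio of $f$ to $q$ for the whole sample. Under $f$, its mean is

$$-\tfrac12N(1-\varepsilon)\log(1-4b^2)\le\frac{2Nb^2}{1-4b^2}=2x^2.$$

Each observation contributes at most $-\log(1-2b)\le4b$ in absolute value, so the standard deviation of $\Lambda$ is at most $4b\sqrt N\le4x$. By Chebyshev's inequality, $\mathbb P_f[\Lambda>2x^2+8x]\le1/4$. The event $G$ in question therefore satisfies

$$\mathbb P_f[G]\le\tfrac14+e^{2x^2+8x}\,\mathbb P_q[G]\le\tfrac14+e^{-8}<\tfrac12.\qquad■$$

**Lemma A.5.** *For densities $p,q$ and $\lambda\in(0,1]$, define $u$, $\psi$, and $\varphi=\varphi_{p,q}$ by (6). Put $D=\sum_z(p_z+q_z)\min\{u_z^2,\lambda|u_z|\}$. Then:*

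*(a) $2-\mathbb E_q\varphi^{-1}-\mathbb E_p\varphi\ge D/6$.*

*(b) $H^2(p,q)\le D/\lambda$ and $\mathrm{TV}(p,q)\le D/(2\lambda)+\sqrt{D/2}$.*

*(c) $S_{D/\lambda}(p,q)\le D$.*

*Proof.* (a) Since $|\psi|\le1$, one has $1-\varphi^{-1}\ge\psi/4-\psi^2/12$. Moreover, $\sum(q-p)\psi=D$ and $\sum q\psi^2\le D$. The left side is therefore at least $D/4-D/12=D/6$.

(b) First, $H^2(p,q)\le\sum(p+q)u^2\le D/\lambda$. Next, let $G=\{z:|u_z|>\lambda\}$. Then

$$\sum_G|p-q|\le\frac D\lambda,\qquad\sum_{G^c}\frac{(p-q)^2}{p+q}\le D.$$

The Cauchy–Schwarz inequality gives $\sum_{G^c}|p-q|\le\sqrt{2D}$, and the bound on total variation follows.

(c) Let $P$ and $Q$ both equal $\max\{p,q\}$ on $G$, and let them equal $p$ and $q$, respectively, elsewhere. Their total masses lie in $[1,1+D/\lambda]$, and $\sum(\sqrt P-\sqrt Q)^2\le D$. Their normalizations belong to $\mathcal N_{D/\lambda}(p)$ and $\mathcal N_{D/\lambda}(q)$. Normalizing projects $\sqrt P$ and $\sqrt Q$ onto the unit ball of $\ell^2(\mathcal Z)$, which does not increase their distance. ■

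### A.3 Proof of Theorem 1

Fix a finite $t\in[0,\tau]$. By Lemma A.1, the event $X\le2(m+t)/N$ has probability at least $1-e^{-t}$. Lemma A.3 applies on this event.

For part (i), Lemma A.3(a) and $\lambda\le1$ give $H^2(\widehat p,p_*)\le9X/\lambda\le18(m+t)/(\lambda N)$. When $\tau=\infty$, Lemma A.3(a) holds without restriction on $X$. Combining it with the general bound in Lemma A.1 gives the second claim.

Part (ii) is trivial if $\varepsilon>1/2$. Otherwise, insert $X\le2(m+t)/N$ in Lemma A.3(b) and (c), and use $\sqrt{m+\tau}\le\sqrt m+\sqrt\tau$. ■

### A.4 Proof of Theorem 2

(i) Put $W=\min\{\kappa\varepsilon N,\tau\}$ and $x=\sqrt{W/2}-3\sqrt d$. The asserted lower bound equals $x/\sqrt N$, so I may assume $x>0$, that is, $W>18d$. Also $x^2/N<\varepsilon/2\le1/16$.

Put $b=x/\sqrt{N+4x^2}<1/4$, and define $f$, $q$, and $t$ as in Lemma A.4. The value of $x$ in that lemma is the present one. Since $d\ge1$ and $W>18d$,

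$$d+t\le d+2\left(\sqrt{W/2}-\sqrt d\right)^2=W+3d-2\sqrt{2Wd}<W.$$

In particular, $t\le\tau$. For $p^0=(\frac12,\frac12,0)$, the third cell gives

$$H^2(p^0,q)\ge\varepsilon>\frac{d+t}{\kappa N}.\tag{A.3}$$

Furthermore, $b\ge(1+2\varepsilon)^{-1/2}x/\sqrt N\ge(1-\varepsilon)x/\sqrt N>x/\sqrt N-\varepsilon/4$. The second cell therefore gives

$$\mathrm{TV}(p^0,q)\ge b+\varepsilon(\tfrac12-b)\ge b+\frac\varepsilon4>\frac x{\sqrt N}.\tag{A.4}$$

Both inequalities are strict. They remain true with $p^0$ replaced by $p=(\frac{1-\eta}2,\frac{1-\eta}2,\eta)$ for a sufficiently small $\eta\in(0,\varepsilon)$. Moreover, $f\in\mathcal N_\varepsilon(p)$.

Consider the model $\{p,q\}$. By (A.3) and tail efficiency, the event $\widehat p=p$ has probability at most $e^{-t}$ under $q$. By Lemma A.4, $\widehat p=q$ with probability greater than $1/2$ under $f$. Since $f$ arises from (1) with $p_*=p$, inequality (A.4) proves the claim.

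(ii) Put $b=\sqrt{\varepsilon/a}=\sqrt{\kappa\varepsilon}/8\le1/8$. In Lemma A.4, one then has $q=p(b)$ and $f\in\mathcal N_\varepsilon(p(0))$. Since $x^2\le\kappa\varepsilon N/60$ and $\kappa\varepsilon N\ge100d$,

$$d+t\le d+4x^2+16\le17d+\frac{\kappa\varepsilon N}{15}\le\frac{\kappa\varepsilon N}4.$$

Let $T$ be the estimator. Tail efficiency at $q$ and Lemma A.4 show that $H^2(p(T),q)\le\varepsilon/4$ with probability greater than $1/2$ under $f$. On this event, the third cell gives $|\sqrt a\,T-\sqrt\varepsilon|\le\sqrt\varepsilon/2$, so $T\ge b/2$. The second cell gives $\mathrm{TV}(p(T),p(0))\ge T$. Hence $B(\varepsilon)\ge b/2=\sqrt{\kappa\varepsilon}/16$.

Finally, $\theta\mapsto\mathrm{TV}(p(\theta),p(0))$ is continuous and takes the values $0$ and $1$. Choose $\theta$ at which it equals $\varepsilon$. By Lemma A.2(a), one sampling density is compatible with both $0$ and $\theta$. Every fit is at distance at least $\varepsilon/2$ from $p(0)$ or from $p(\theta)$, and one of these two events has probability at least $1/2$. Thus $B(\varepsilon)\ge\varepsilon/2$. ■

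### A.5 Proof of Corollary 1

Theorem 1(ii) with $t=1$ gives

$$B(\varepsilon)\le\sqrt{\lambda\varepsilon/2}+4\varepsilon+4\sqrt{(m+1)/N}.\tag{A.5}$$

For part (i), the efficiency claim is Theorem 1(i). The first term in (A.5) equals $3\sqrt{\kappa\varepsilon}$, and the last is at most $\sqrt{\kappa\varepsilon}$. The lower bound follows from Theorem 2(ii), since $\max\{y/2,y'/16\}\ge(y+y')/18$ for $y,y'\ge0$.

For part (ii), let $\gamma\to0$ so slowly that $d=m\log(1/\gamma)=o(N\lambda\varepsilon)$. Take $\kappa=(1-\gamma)\lambda/(1+2\sqrt\lambda)^2$ and apply Theorem 1(i), inequality (A.5), and Theorem 2(i). The terms $\varepsilon$, $\sqrt{m/N}$, and $\sqrt{d/N}$ are all $o(\sqrt{\lambda\varepsilon})$. ■

### A.6 Proof of Theorem 3

(i) Put $E=2(m+t)/N$ and $\alpha=A/8$, and work on the event $X\le E$. If $\varepsilon>1/2$, then $S_{A\varepsilon}=0$, so let $\varepsilon\le1/2$.

If $\lambda\varepsilon+4\varepsilon^2\le5E/\lambda$, Lemma A.3(d) gives

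$$S_{A\varepsilon}(\widehat p,p_*)\le S_\varepsilon(\widehat p,p_*)\le\frac{27E}\lambda=\frac{54(m+t)}{\lambda N}.$$

Otherwise, one of the following two cases occurs.

- Suppose $\lambda\varepsilon>E/\lambda$. Then $\lambda/\varepsilon<\lambda^3/E\le\alpha^2/2$, so $E<\lambda\varepsilon\le\alpha^2\varepsilon^2/2$. Lemma A.3(b) gives $\mathrm{TV}(\widehat p,p_*)\le\alpha\varepsilon/2+4\varepsilon+2\alpha\varepsilon\le A\varepsilon$.
- Suppose $\lambda\varepsilon\le E/\lambda<\varepsilon^2$. Then $\lambda<\varepsilon$ and $E<\varepsilon^2$. Lemma A.3(b) gives $\mathrm{TV}(\widehat p,p_*)\le(2^{-1/2}+4+2\sqrt2)\varepsilon\le A\varepsilon$.

In both cases, $S_{A\varepsilon}(\widehat p,p_*)=0$ by Lemma A.2(a).

(ii) Let $\kappa'\in(0,1]$. Take the model that Theorem 2(i) provides for efficiency $\kappa'$, offset $d$, $\tau=\infty$, and $\varepsilon=\kappa'/(32A^2)$. Suppose that an estimator in this model has both tail efficiency $\kappa'$ and oracle efficiency $\kappa$ with inflation $A$, each with offset $d$.

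By (4) with $t=1$ and Lemma A.2(b), its total variation error is at most $2A\varepsilon+\sqrt{2d/(\kappa N)}$ with probability at least $1-e^{-1}>1/2$. For some $\theta_*$ and $h$, this event intersects the event in Theorem 2(i). Hence

$$\frac{\kappa'}{8A}-3\sqrt{\frac dN}\le\frac{\kappa'}{16A}+\sqrt{\frac{2d}{\kappa N}},\qquad\text{so that}\qquad\kappa'\le71A\sqrt{\frac d{\kappa N}}.\tag{A.6}$$

Oracle efficiency $\kappa$ implies tail efficiency $\kappa$, so one may take $\kappa'=\kappa$. This gives $\kappa^3\le71^2A^2d/N<18^3A^2d/N$, contrary to the hypothesis.

(iii) By Theorem 1(i), inequality (A.6) applies with $\kappa'=\lambda/18$ and $d=m$. It gives $\lambda\le1278\,A\beta^{-1/2}(m/N)^{1/3}$.

For the other direction, apply Theorem 2(i) with efficiency $\kappa$ and $\varepsilon=\kappa/128$, and compare with (A.5):

$$\frac\kappa{16}-3\sqrt{\frac mN}\le\frac{\sqrt{\lambda\kappa}}{16}+\frac\kappa{32}+5\sqrt{\frac mN}.$$

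Thus $\kappa\le2\sqrt{\lambda\kappa}+256\sqrt{m/N}$. For sufficiently large $N/m$, depending only on $\beta$, the last term is at most $\kappa/2$. Then $\lambda\ge\kappa/16\ge(\beta/16)(m/N)^{1/3}$. ■

### A.7 Proof of Theorem 4

There are at most $(N+1)^m$ possible values $g$ of $\widehat f_N$. For each of them and every sampling density $q$,

$$(N+1)^{-m}e^{-N\,\mathrm{KL}(g\|q)}\le\mathbb P_q[\widehat f_N=g]\le e^{-N\,\mathrm{KL}(g\|q)}$$

(Cover & Thomas, 2006, Section 11.1). Given $\widehat f_N=g$, the distribution of the sample does not depend on $q$.

Fix $\theta_*$, $\varepsilon<1$, and $h$. Let $g$ be a value at which $\ell(\widehat\theta_N(g),\theta_*)>2r$. By the triangle inequality, there is $\theta'\in\{\theta_*,\widehat\theta_N(g)\}$ such that $\ell(T,\theta')>r$ with conditional probability at least $1/2$ given $\widehat f_N=g$.

By Proposition 1 and the definition of $\widehat\theta_N$, there are $\varepsilon'<1$ and $q'\in\mathcal N_{\varepsilon'}(p(\theta'))$ with

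$$\mathrm{KL}(g\|q')+\pi_c(\varepsilon')=L_c(g,p(\theta'))\le L_c(g,p_*)\le\mathrm{KL}(g\|f_\varepsilon)+\pi_c(\varepsilon).$$

It follows that

$$R_c(T,r)\ge\tfrac12e^{-N\pi_c(\varepsilon')}\,\mathbb P_{q'}[\widehat f_N=g]\ge\tfrac12(N+1)^{-m}e^{-N\pi_c(\varepsilon)}\,\mathbb P_{f_\varepsilon}[\widehat f_N=g].$$

Sum over all such $g$ and take the supremum over $\theta_*$, $\varepsilon$, and $h$. ■

### A.8 Proof of Theorem 5

Put $\Delta=(d+t)/N$ and $\widetilde p=p(\widetilde\theta_N)$. For any bounded positive function $\varphi$, independence gives

$$\mathbb E\exp\left(N\,\mathbb E_{\widehat f_N}\log\varphi\right)=(\mathbb E_{f_\varepsilon}\varphi)^N\le\exp\left(N(\mathbb E_{f_\varepsilon}\varphi-1)\right).$$

Apply Markov's inequality to $\varphi$ and $\varphi^{-1}$ for every $\varphi\in\Phi$. With probability at least $1-2M^2e^{-2N\Delta}\ge1-e^{-t}$,

$$1-\mathbb E_{f_\varepsilon}\varphi^{-1}-2\Delta\le\mathbb E_{\widehat f_N}\log\varphi\le\mathbb E_{f_\varepsilon}\varphi-1+2\Delta\qquad\text{for all }\varphi\in\Phi.\tag{A.7}$$

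I work on this event. Both $\varphi$ and $\varphi^{-1}$ take values in intervals of length at most $\lambda$. Their expectations under two densities therefore differ by at most $\lambda$ times the total variation distance. The upper bound in (A.7) gives $\widetilde L(\theta_*)\le\lambda\varepsilon+2\Delta$.

Among the $M$ chosen densities, let $p$ be within distance $1/N$ of $\widetilde p$, and let $q$ be within distance $1/N$ of $p_*$. Use $\varphi=\varphi_{p,q}$, the lower bound in (A.7), and Lemma A.5(a) to obtain

$$\widetilde L(\widetilde\theta_N)\ge2-\mathbb E_{f_\varepsilon}\varphi^{-1}-\mathbb E_{\widetilde p}\varphi-2\Delta\ge\frac D6-\lambda\varepsilon-\frac2N-2\Delta.$$

Since $\widetilde L(\widetilde\theta_N)\le\widetilde L(\theta_*)+1/N$ and $1/N\le\Delta$,

$$D\le12\lambda\varepsilon+42\Delta.\tag{A.8}$$

Put $\alpha=\max\{1,\sqrt{\lambda^3N/d}\}$ and $A=54\alpha$. There are three cases.

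- If $\lambda\varepsilon\le\Delta$, Lemma A.5(b) gives $S_0(p,q)\le54\Delta/\lambda$.
- If $\Delta<\lambda\varepsilon\le\Delta/\lambda$, then $D\le54\lambda\varepsilon$. Lemma A.5(c) gives $S_{54\varepsilon}(p,q)\le54\Delta/\lambda$.
- If $\lambda\varepsilon>\Delta/\lambda$, then $D\le54\lambda\varepsilon$ and $\lambda/\varepsilon\le\alpha^2$. Lemma A.5(b) gives $\mathrm{TV}(p,q)\le27\varepsilon+\sqrt{27}\,\alpha\varepsilon\le A\varepsilon$, so $S_{A\varepsilon}(p,q)=0$.

In every case, $S_{A\varepsilon}(p,q)\le54\Delta/\lambda$. Two applications of Lemma A.2(c) yield

$$S_{A\varepsilon}(\widetilde p,p_*)\le\left(\sqrt{54\Delta/\lambda}+2\sqrt{2/N}\right)^2\le\frac{124\Delta}\lambda,$$

which is the asserted oracle efficiency.

For the last claim, take $t=1$, so that $\Delta\le2d/N$. By (A.8) and Lemma A.5(b),

$$\mathrm{TV}(\widetilde p,p_*)\le6\varepsilon+\frac{21\Delta}\lambda+\sqrt{6\lambda\varepsilon}+\sqrt{21\Delta}+\frac2N.$$

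If $\lambda\ge\sqrt{d/N}$, the three terms that do not involve $\varepsilon$ sum to at most $51\sqrt{d/N}$. ■

### A.9 Proof of Corollary 2

By Theorem 1(ii), $\mathrm{TV}(\widehat p,p_*)=O_{\mathbb P}(N^{-1/2})$. The same rate holds for $\mathrm{TV}(\widehat f_N,p_*)$. As $p_*$ is strictly positive, every ratio $\widehat f_N(z)/\widehat p_z$ equals $1+O_{\mathbb P}(N^{-1/2})$. All of these ratios are therefore below $c_N$ with probability tending to one. On this event, for every $\theta$,

$$\mathrm{KL}(\widehat f_N\|\widehat p)=L_{c_N}(\widehat f_N,\widehat p)\le L_{c_N}(\widehat f_N,p(\theta))\le\mathrm{KL}(\widehat f_N\|p(\theta)),$$

where the last step takes $\varepsilon'=0$ in (5). Hence $\widehat\theta_N$ maximizes the likelihood. ■
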